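# Fourth Roots and Iterated Logarithms: Optimal Toeplitz Factorizations for Private Continual Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The running means of a stream of length $n$ can be released under user-level differential privacy by adding Gaussian noise correlated through a Toeplitz matrix. Kalinin, Najar, Roth and Lampert showed that harmonic coefficients remove the factor $\ln n$ from the mean squared error of independent noise, at the price of storing many noise vectors. We determine how far Toeplitz factorizations can improve on this, in both memory and error. Suppose that a user's contributions are at least $\ln^2 n$ steps apart. With $m\ge1$ stored vectors, the optimal factor is asymptotically half the $(m+1)$-fold iterated logarithm of $n$, until it reaches a constant. Hence $\ln^*n\pm O(1)$ vectors are necessary and sufficient for the optimal Toeplitz rate. For the same rate, banded-inverse factorizations need bandwidth $\Theta(\sqrt{\ln n})$ and banded ones need $\Theta(\ln n)$. We also prove that the optimal coefficient sequence is unique up to scale, and that its generating function behaves like that of the fourth root of the prefix-sum matrix.

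## 1 Introduction

Many services publish an average that is updated whenever a new measurement arrives. If the same people contribute repeatedly, the whole sequence of averages has to protect everything that one person has contributed. This is user-level differential privacy under continual observation (Dwork et al., 2010; George et al., 2024).

The Matrix Factorization mechanism (Li et al., 2015; Denisov et al., 2022) provides this guarantee by adding noise that is correlated over time. Scalable versions usually use Toeplitz matrices, which apply the same rule at every step. Their memory cost is the number of vectors, called *buffers*, that the noise generator keeps between steps. Three families are common: banded matrices (Choquette-Choo et al., 2023; McKenna, 2025), matrices with a banded inverse (Kalinin et al., 2025), and buffered linear Toeplitz (BLT) matrices (Dvijotham et al., 2024; McMahan et al., 2024).

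Our starting point is Kalinin, Najar, Roth and Lampert (2026), hereafter KNRL. In their setting a user contributes at most $k$ times, at least $b=n/k$ steps apart. Write the mean squared error as $V\cdot k/n$. Independent noise has $V\sim\ln n$. KNRL take the Toeplitz matrix $\mathbf D_{\mathrm{Toep}}$ with coefficients $1,\frac12,\frac13,\dots$, truncate its inverse to $b$ bands, and prove $V=O(1+\ln k/\ln^2b)$. They also prove $V=\Omega(1)$ for positive and for $b$-banded Toeplitz matrices. They report that far fewer bands work in practice, and that numerically optimized Toeplitz matrices are slightly better. This leaves open how much memory is needed and what the best matrix is.

The corresponding questions have been studied for prefix sums. Dvijotham et al. (2024) showed that the square root is the best Toeplitz factorization for the maximum error, and that $O(\log^2n)$ buffers nearly match it. We use their description of buffers by rational functions, and our main construction is a BLT matrix. Andersson and Yehudayoff (2025) bound the space needed to multiply by a given Toeplitz matrix. Kalinin et al. (2025, 2026a, 2026b) analyze explicit factorizations of small bandwidth, and Andersson et al. (2026) prove limitations of Toeplitz factorizations on unbounded streams. These results do not determine the trade-off for running means, whose error weights the early steps much more heavily.

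**Contributions**: We give **matching upper and lower bounds on the error of Toeplitz factorizations for continual mean estimation, for every number of buffers and every bandwidth**. The lower bounds allow coefficients of any sign, complex or unstable poles, and parameters tuned to $n$ and $b$. Each additional buffer applies exactly one more logarithm to the error factor. We also characterize the optimal Toeplitz factorization and show that $\mathbf D_{\mathrm{Toep}}$ misses its constant.

## 2 Background

The running means of a stream $\mathbf X\in\mathbb R^{n\times d}$ are the rows of $\mathbf{AX}$, where $\mathbf A_{t,j}=1/t$ for $j\le t$ and $\mathbf A_{t,j}=0$ otherwise. Given $\mathbf A=\mathbf{BC}$, the mechanism releases $\mathbf A(\mathbf X+\mathbf C^{-1}\mathbf Z)$. The Gaussian matrix $\mathbf Z$ is scaled in proportion to
$$\mathrm{sens}_{k,b}(\mathbf C)=\sup_{\mathbf X}\|\mathbf{CX}\|_F ,$$
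where the rows of $\mathbf X$ have norm at most $1$ and its nonzero rows are at least $b$ apart. Up to factors that do not depend on the factorization, the root mean squared error is
$$\mathcal E_n(\mathbf B,\mathbf C)=n^{-1/2}\,\|\mathbf B\|_F\;\mathrm{sens}_{k,b}(\mathbf C).$$

Throughout, $n=kb$ exceeds an absolute constant and $d\ge1$ is arbitrary. All implied constants are absolute. We study the *error factor*
$$V=\frac nk\,\mathcal E_n(\mathbf B,\mathbf C)^2=\|\mathbf B\|_F^2\cdot\frac{\mathrm{sens}_{k,b}^2(\mathbf C)}{k}.$$

A *symbol* is a real power series $c(z)=\sum_{j\ge0}c_jz^j$ with $c_0\ne0$. It defines the lower triangular Toeplitz matrix $\mathbf C_{i,j}=c_{i-j}$, and we abbreviate $\mathrm{sens}(c)=\mathrm{sens}_{k,b}(\mathbf C)$. The matrix $\mathbf B=\mathbf{AC}^{-1}$ satisfies
$$\|\mathbf B\|_F^2=\sum_{t=1}^n\frac1{t^2}\sum_{j<t}a_j^2,\qquad\text{where}\qquad a(z)=\sum_ja_jz^j=\frac1{(1-z)c(z)}.\tag{1}$$
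We use the norms
$$\|c\|^2=\sum_j|c_j|^2,\qquad \|a\|_w^2=\sum_jw_ja_j^2,\qquad w_j=\sum_{t>j}\frac1{t^2}\ge\frac1{j+1}.$$

**Definition 1 (Memory classes).** A symbol $c$ has *$m$ buffers* if $c=P/Q$ for polynomials of degree at most $m$ with $Q(0)\neq0$. It is *$p$-banded* if $c$ is a polynomial of degree less than $p$. It is *$p$-banded inverse* if $1/c$ is such a polynomial.

The first class describes exactly the time-invariant linear noise generators with $m$ state variables per coordinate. Indeed, a generator with update $\mathbf h_t=\mathbf F\mathbf h_{t-1}+\mathbf g z_t$ and output $\alpha z_t+\mathbf v^\top\mathbf h_{t-1}$, where $\alpha\neq0$, has
$$1/c(z)=\alpha+z\,\mathbf v^\top(\mathbf I-z\mathbf F)^{-1}\mathbf g,$$
and every symbol with $m$ buffers arises in this way. The other two classes are special cases with $m=p-1$.

Finally, define the iterated logarithms
$$\ell_0=\ln n,\qquad \ell_{m+1}=\max\{1,\ln\ell_m\}.$$
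Thus $\ell_1=\ln\ln n$. Let $\ln^*n$ be the number of logarithms needed to bring $n$ down to at most $1$.

## 3 Optimal Toeplitz Factorizations for Mean Estimation

### 3.1 Bounded Memory

**Table 1:** The optimal error factor in each class of Toeplitz factorizations.

| Class | Optimal $V$ | Memory for $V=O(1)$, if $b\ge\ln n$ |
|---|---|---|
| $p$-banded, $p\ge1$ | $\Theta\left(1+\frac{\ln n}{p}+\frac{\ln n}b\right)$ | $p=\Theta(\ln n)$ |
| $p$-banded inverse, $p\ge2$ | $\Theta\left(1+\frac{\sqrt{\ln n}}{p}+\frac{\ln n}b\right)$ | $p=\Theta(\sqrt{\ln n})$ |
| $m$ buffers, $m\ge1$ | $\Theta\left(\ell_m+\frac{\ln n}b\right)$ | $m=\ln^*n\pm O(1)$ |
| All symbols | $\Theta\left(1+\frac{\ln n}b\right)$ | |

**Theorem 1 (Memory–error trade-off).** *For every separation $b$, the infimum of $V$ over each class is as shown in Table 1.*

The last row closes the gap between the upper and lower bounds of KNRL for Toeplitz matrices, and removes their restrictions on signs and bands. For the third row we also find the leading constant, uniformly in $m$.

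**Theorem 2 (One logarithm per buffer).** *If $b\ge\ln^2n$ and $m\ge1$, the infimum of $V$ over symbols with $m$ buffers is*
$$\tfrac12\,\ell_m+O(\ell_{m+1}).$$

With no buffer, one buffer and two buffers, the optimal factors are therefore asymptotic to $\ln n$, $\frac12\ln\ln n$ and $\frac12\ln\ln\ln n$.

The idea of the proof is as follows. Scale $c$ so that $\|c\|=1$. Then $V$ is essentially at least the integral of $c(1-e^{-u})^{-2}$ over a range of $u$ of length $\Theta(\ln n)$. So $c$ has to grow as its argument approaches $1$. A pole at distance $e^{-\tau}$ from $1$ can raise $c^2$ to about $e^\tau$, but it has little effect before $u=\tau/2$. Waiting for the first pole thus costs $\tau/2$. That pole keeps the integrand small until $u\approx e^\tau$, when the next pole is needed. The scales $\tau$ of the poles therefore form a tower of exponentials.

### 3.2 The Optimal Symbol

By (1), a fixed symbol $c$ under single participation has $\sqrt n\,\mathcal E_n\to\kappa(c):=\|c\|\,\|a\|_w$. Let $\kappa=\inf_c\kappa(c)$.

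**Theorem 3 (Fourth-root law).** *The infimum $\kappa$ is attained by a symbol $c^\star$ that is unique up to scaling. It satisfies*
$$|c^\star(z)|=\Theta\big(|1-z|^{-1/4}\big)\qquad\text{uniformly for }|z|<1 .$$

The fourth root of the prefix-sum matrix has symbol $(1-z)^{-1/4}$ and coefficients of order $j^{-3/4}$. In contrast, the symbol $-\ln(1-z)/z$ of $\mathbf D_{\mathrm{Toep}}$ grows only logarithmically.

The constant $\kappa$ also governs multiple participation, and approaching it takes only a bounded number of further buffers.

**Theorem 4 (Threshold at $\ln^*n$).** *Let $n\to\infty$ with $b/\ln n\to\infty$. Then the infimum of $\mathcal E_n$ over all symbols is $(\kappa+o(1))\sqrt{k/n}$. For every $\epsilon>0$ there is an $m_\epsilon$ such that, for all large $n$:*

1. *some symbol with $\ln^*n+m_\epsilon$ buffers has $\mathcal E_n\le(\kappa+\epsilon)\sqrt{k/n}$;*
2. *every symbol with $\ln^*n-m_\epsilon$ buffers has $\mathcal E_n\ge\epsilon^{-1}\sqrt{k/n}$.*

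**Remark on time-varying generators.** Time invariance is essential for our lower bounds. Let $k=1$ and $\lambda_t=1-t^{-1/2}$, and add the noise $t^{1/4}\mathbf z_t-\lambda_t(t-1)^{1/4}\mathbf z_{t-1}$ at step $t$. Then $\mathbf C_{i,j}=i^{-1/4}\lambda_{j+1}\cdots\lambda_i$, so column $j$ has squared norm at most
$$1+\sum_{i>j}(1-\lambda_i)\lambda_{j+1}\cdots\lambda_{i-1}\le2.$$
The first $t$ noise terms sum to a variable of variance $\sqrt t+\sum_{j<t}\sqrt j/(j+1)\le3\sqrt t$. Hence $V\le6\sum_tt^{-3/2}$. One time-varying buffer thus attains a rate for which time-invariant generators need $\ln^*n-O(1)$ buffers.

## 4 Comparison with the Harmonic Factorization

The following bounds make the comparison with KNRL explicit. As in their paper, $\mathbf D^p_{\mathrm{Toep}}$ is obtained by truncating the inverse of $\mathbf D_{\mathrm{Toep}}$ to $p$ bands.

**Proposition 1.** *We have*
$$1.68<\kappa\le\kappa\big((1-z)^{-1/4}\big)<1.87\qquad\text{and}\qquad1.90<\kappa\big(-\ln(1-z)/z\big)<1.99 .$$
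*Moreover, $\mathbf D^p_{\mathrm{Toep}}$ has $V\ge\ln n/(2+\ln p)^2$.*

So the plain fourth root already has a smaller limiting error than $\mathbf D_{\mathrm{Toep}}$, while no Toeplitz factorization gains more than $16\%$ over $\mathbf D_{\mathrm{Toep}}$. The possible gain in memory is much larger. To reach $V=O(1)$, the matrix $\mathbf D^p_{\mathrm{Toep}}$ needs $\exp(\Omega(\sqrt{\ln n}))$ bands. The best banded inverse needs $\Theta(\sqrt{\ln n})$ bands, and the best generator needs about $\ln^*n$ buffers.

## 5 Conclusion and Future Directions

We determined the memory–error trade-off of Toeplitz factorizations for continual mean estimation, and identified the singularity of the optimal symbol. The results are asymptotic, and we did not tune the constructions for moderate $n$. We also did not determine $\kappa$ exactly. It would be interesting to know whether equation (9), which characterizes $c^\star$, has a closed-form solution, and how $m_\epsilon$ grows as $\epsilon\to0$.

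---

## Appendix A: Key Relationships

Let $\mathbb D$ be the open unit disc, and let $H^2$ be the space of power series with $\|c\|<\infty$. We write $f\asymp g$ for $f=\Theta(g)$. For $|z|\le1$, put
$$s=1-z,\qquad\rho=|s|.$$
Since $\operatorname{Re}s\ge0$, we have $(\rho+\beta)/\sqrt2\le|s+\beta|\le\rho+\beta$ for every $\beta\ge0$. The proofs use three classical tools.

**Proposition 2 (Area formula).** *Let $\omega(x)=-\ln x/(1-x)$, and let $d\mu=\omega(|z|^2)\,dA/\pi$, where $dA$ is area on $\mathbb D$. Then $\|a\|_w^2=\int|a|^2d\mu$. For every nonnegative function $\varphi$,*
$$\int\varphi(\rho)\,d\mu\le\int_0^2\varphi(\rho)\,(1+O(\rho))\,\rho\,d\rho.\tag{2}$$

*Proof.* The monomials are orthogonal for $\mu$, and $\int|z|^{2j}d\mu=\int_0^1x^j\omega(x)\,dx=w_j$. For (2), use polar coordinates about $1$, in which the angle ranges over an interval of length at most $\pi$. We have $1\le\omega(x)\le1-\ln x$. So the weight is $1+O(\rho)$ when $\rho\le1/2$, and its angular integral is bounded when $\rho>1/2$. ∎

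**Proposition 3 (Takenaka–Malmquist).** *Let $f=P/\prod_{i=1}^m(1-\lambda_iz)$ with $\deg P\le m$ and all $|\lambda_i|<1$. Then for $z\in\mathbb D$,*
$$|f(z)|^2\le\|f\|^2\Big(1+\sum_{i=1}^m\frac{1-|\lambda_i|^2}{|1-\lambda_iz|^2}\Big).$$

*Proof.* The space of such functions has the classical orthonormal basis consisting of $1$ and
$$z\,\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iz}\prod_{l<i}\frac{z-\overline{\lambda_l}}{1-\lambda_lz},\qquad i=1,\dots,m.$$
Each factor of the product has modulus at most $1$ in $\mathbb D$. Expand $f$ in this basis and apply Cauchy–Schwarz. ∎

**Proposition 4 (Trigonometric kernels).** *Let $q\ge1$ be an integer and $|\theta|\le\pi$.*

1. *The Fejér kernel $F_q(\theta)=\sum_{|j|<q}(1-|j|/q)e^{ij\theta}$ is nonnegative. It is at least $4q/\pi^2$ for $|\theta|\le\pi/q$.*
2. *The Jackson kernel $J_q$, the multiple of $F_{\lceil q/2\rceil}^2$ with mean $1$, has degree less than $q$. It is $O\big(q(1+q|\theta|)^{-4}\big)$.*
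3. *(Fejér–Riesz.) A strictly positive even trigonometric polynomial of degree less than $q$ equals $|R(e^{i\theta})|^2$ for a real polynomial $R$ of degree less than $q$ with no zeros in $\overline{\mathbb D}$.*

## Appendix B: Proofs

### B.1 Lower Bounds

Fix a symbol $c$. Let $N=\lfloor\sqrt n\rfloor$, and let $\tilde c$ and $\tilde a$ be the truncations of $c$ and $a$ to degrees below $N$. Scaling $c$ does not change $V$, so assume $\|\tilde c\|=1$. Put
$$\sigma=\mathrm{sens}(c),\qquad U=\|\tilde a\|_w^2 .$$
Since $|c_0|\le1$ and $a_0=1/c_0$, we have $U\ge1$.

**Lemma 1.** *We have $\sigma^2\ge(1-n^{-1/2})k$ and $\|\mathbf B\|_F^2\ge(1-n^{-1/2})U$. If $U\le n$, then*
$$|(1-x)\,\tilde c(x)\,\tilde a(x)-1|\le1/n\qquad\text{for }0\le x\le1-N^{-1/2},\tag{3}$$
*and*
$$U\ge\Big(1-\frac2n\Big)\int_0^{1-N^{-1/2}}\frac{dx}{(1-x)\,\tilde c(x)^2}.\tag{4}$$

*Proof.* Place independent random signs at the positions $1,1+b,\dots,1+(k-1)b$, in the spirit of the probabilistic argument of Kalinin et al. (2025). Averaging shows that $\sigma^2$ is at least the sum of the squared norms of these columns of $\mathbf C$. The columns contain the first $kb,\dots,2b,b$ coefficients of $c$. All but at most $N/b\le k/\sqrt n$ of them contain all of $\tilde c$, which proves the first bound.

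For $j<N$, the weight of $a_j^2$ in (1) is at least $w_j-1/n\ge(1-N/n)w_j$. This proves the second bound.

The first $N$ coefficients of $\tilde c\,\tilde a$ equal $1$. The absolute values of the others sum to at most
$$\sum_{j<N}|c_j|\sum_{j<N}|a_j|\le\sqrt N\cdot N\sqrt U\le n^2.$$
Since $x^N\le e^{-\sqrt N}$, we obtain (3).

By Cauchy–Schwarz, $(1-x)\tilde a(x)^2\le\sum_{j<N}a_j^2x^j$. Together with (3), this gives
$$\frac{1-2/n}{(1-x)\,\tilde c(x)^2}\le\sum_{j<N}a_j^2x^j .$$
Integrating and using $1/(j+1)\le w_j$ proves (4). ∎

In particular,
$$V\ge(1-2n^{-1/2})\,U\ge1/2.\tag{5}$$
All the lower bounds in Theorems 1 and 2 are immediate if $U>n$. For the rest of this subsection we assume $U\le n$.

The next lemma brings in the number of buffers. Only finitely many coefficients of $c$ affect the error, so $c$ may have poles inside the disc. The proof first removes them.

**Lemma 2.** *If $c$ has $m\le\ln^*n$ buffers, there are $0\le\tau_1\le\dots\le\tau_m$ such that $U\ge(1-O(N^{-1/4}))\,I$, where*
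$$I=\int_0^{(\ln n)/10}\frac{du}{1+4\sum_{i=1}^m\min\{e^{\tau_i},e^{2u-\tau_i}\}}.$$

*Proof.* Write $c=P/Q$ with $Q=\prod_i(z-z_i)$. Since $2m/N<N^{-1/2}$, there is an $r\in[1-2N^{-1/2},\,1-N^{-1/2}]$ at distance at least $1/N$ from every $|z_i|$.

The polynomial $Q\tilde c-P$ has terms only in degrees $N,\dots,N+m-1$. Each of these coefficients is a coefficient of $Q\tilde c$, and so has modulus at most $\prod_i(1+|z_i|)$. Hence, on the circle $|z|=r$,
$$|\tilde c(z)-c(z)|\le m\,r^N\prod_i\frac{1+|z_i|}{|z-z_i|}\le m\,e^{-\sqrt N}(3N)^m\le\frac1n .$$

Let $f$ be the orthogonal projection of $z\mapsto c(rz)$ from $L^2$ of the unit circle onto $H^2$. The projection deletes the partial fractions whose poles lie in $\mathbb D$. So $f$ has at most $m$ poles, counted with multiplicity and including infinity, and all lie outside $\overline{\mathbb D}$. It therefore has the form required by Proposition 3, where some $\lambda_i$ may be zero.

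The projection fixes $\tilde c(r\,\cdot)$. Thus $\|\tilde c(r\,\cdot)-f\|\le1/n$ and $\|f\|\le1+1/n$. For $0\le x\le1-N^{-1/4}$, Cauchy–Schwarz gives
$$|\tilde c(rx)-f(x)|\le n^{-1}(1-x^2)^{-1/2}\le n^{-1/2}.$$
Proposition 3 now yields
$$\tilde c(rx)^2\le\big(1+O(n^{-1/2})\big)\Big(1+\sum_i\frac{1-|\lambda_i|^2}{|1-\lambda_ix|^2}\Big).$$

Define $\tau_i\ge0$ by $|1-\lambda_i|=2e^{-\tau_i}$, and sort these numbers. Write $1-x=e^{-u}$. We have $1-|\lambda_i|^2\le4e^{-\tau_i}$ and $|1-\lambda_ix|\ge e^{-u}$. Also,
$$|1-\lambda_i|\le|1-\lambda_ix|+(1-x)\le2|1-\lambda_ix|,$$
so $|1-\lambda_ix|\ge e^{-\tau_i}$. The $i$-th summand is therefore at most $4\min\{e^{\tau_i},e^{2u-\tau_i}\}$.

Finally, substitute $rx$ for $x$ in (4) and keep only the range $x\le1-N^{-1/4}$. There $1-rx\le(1+2N^{-1/4})(1-x)$. This range corresponds to $0\le u\le\frac14\ln N$, and $\frac14\ln N\ge\frac1{10}\ln n$. ∎

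**Lemma 3.** *If $m\ge1$ and $\ell_m\ge65$, then $I\ge\frac12\ell_m-\frac32\ln\ell_m-4$ for all $\tau_1\le\dots\le\tau_m$.*

*Proof.* Define thresholds by
$$t_1=\ell_m-3\ln\ell_m,\qquad t_{j+1}=13\,t_j^2e^{t_j}.$$
If $y\ge65$ and $t_j\le y-3\ln y$, then
$$t_{j+1}\le13e^y/y\le e^y/5\le e^y-3y.$$
Applying this successively with $y=\ell_m,\dots,\ell_1$ gives $t_{m+1}\le\frac15\ln n$. So each interval $[0,t_{j+1}/2]$ with $0\le j\le m$ lies in the range of integration.

Let $j$ be the largest index with $\tau_j\le t_j$, or $j=0$ if there is none. Then $\tau_i\le t_j$ for $i\le j$, and $\tau_i>t_i$ for $i>j$. The terms with $i>j$ contribute at most
$$4e^{2u}\sum_{i>j}e^{-t_i}\le8e^{2u-t_{j+1}}$$
to the denominator.

If $j\ge1$, the denominator on $[0,t_{j+1}/2]$ is at most $9+4je^{t_j}\le13t_je^{t_j}$. Hence $I\ge t_j/2\ge t_1/2$. If $j=0$, then
$$I\ge\int_0^{t_1/2}\big(1-8e^{2u-t_1}\big)\,du\ge t_1/2-4.\qquad∎$$

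**Proof of the lower bounds in Theorems 1 and 2.** It suffices to prove each summand in Table 1 separately. The summand $1$ follows from (5).

*Buffers.* If $\ell_m<65$, both claims follow from (5). Otherwise $m<\ln^*n$. Lemmas 2 and 3 and inequality (5) then give
$$V\ge\big(1-O(N^{-1/4})\big)\big(\tfrac12\ell_m-\tfrac32\ln\ell_m-4\big).$$
The right side is $\Omega(\ell_m)$, and it is also at least $\frac12\ell_m-O(\ell_{m+1})$.

*Banded symbols.* Cauchy–Schwarz gives $\tilde c(x)^2\le p$. By (4), $U=\Omega(\ln n/p)$.

*Banded-inverse symbols.* We may assume $p\le\sqrt{\ln n}$. Here $a_j=a_{p-1}$ for all $j\ge p-1$, so $U\ge\frac13a_{p-1}^2\ln n$. Also $\sum_{j<p}|a_j|\le p\sqrt U$. At the point $x$ with $1-x=1/(p\sqrt{\ln n})$, we get
$$(1-x)|\tilde a(x)|\le(1-x)\,p\sqrt U+|a_{p-1}|\le3\sqrt{U/\ln n},\qquad \tilde c(x)^2\le\frac1{1-x^2}\le p\sqrt{\ln n}.$$
By (3), $\frac12\le9Up/\sqrt{\ln n}$. Thus $U=\Omega(\sqrt{\ln n}/p)$.

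*The term $\ln n/b$.* Splitting the indices by their residues modulo $b$ shows that $\|\mathbf Cy\|_2\le b\sigma$ for every $y\in[-1,1]^n$. Apply this to the real and imaginary parts of $y_j=e^{-ij\theta}$. With $c_{\le t}(z)=\sum_{j\le t}c_jz^j$, we obtain
$$\sum_{t<n}|c_{\le t}(z)|^2\le2b^2\sigma^2$$
on the unit circle. By subharmonicity, the same holds in $\mathbb D$.

Fix $0\le x\le1-N^{-1/2}$. Some $t\in[N,n)$ has $c_{\le t}(x)^2\le2b^2\sigma^2/(n-N)$. Every $c_j$ with $j<n$ satisfies $|c_j|\le\sigma$, so $|c_{\le t}(x)-\tilde c(x)|\le n\sigma e^{-\sqrt N}$. It follows that
$$\tilde c(x)^2\le4b^2\sigma^2/n=4b\sigma^2/k.$$
Now (4) gives $U\sigma^2/k=\Omega(\ln n/b)$, and Lemma 1 gives $V\ge U\sigma^2/(2k)$. ∎

### B.2 Upper Bounds

We first bound both factors of $V$ in terms of the modulus of $c$.

**Lemma 4.** *If $c$ is analytic and has no zeros in $\mathbb D$, then*
$$\|\mathbf B\|_F^2\le\big(1+O(1/n)\big)\int_{\rho\ge n^{-2}}\frac{d\mu}{\rho^2|c|^2}.$$

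*Proof.* Let $r=1-n^{-2}$. For $j<n$,
$$\int_{|z|\le r}|z|^{2j}d\mu\ge w_j-O(n^{-2})\ge(1-O(1/n))\,w_j.$$
By orthogonality and (1), $\int_{|z|\le r}|a|^2d\mu\ge(1-O(1/n))\|\mathbf B\|_F^2$. Finally, $|z|\le r$ implies $\rho\ge n^{-2}$. ∎

**Lemma 5.** *Let $c$ be analytic on $\overline{\mathbb D}$. Suppose that $|c|^2\le G(\rho)$ on the unit circle, with $G$ nonincreasing. Then*
$$\mathrm{sens}^2(c)=O\Big(k\int_0^2G(\rho)\,d\rho+\frac{k\,G(0)}b\Big).$$
*If $c$ is a polynomial of degree less than $b$, then $\mathrm{sens}^2(c)\le k\|c\|^2$.*

*Proof.* This is a large-sieve argument. For a matrix $\mathbf X$ in the definition of the sensitivity, let $X(\theta)=\sum_j\mathbf x_je^{ij\theta}$. Parseval's identity gives
$$\|\mathbf{CX}\|_F^2\le\frac1{2\pi}\int|c(e^{i\theta})|^2\,\|X(\theta)\|_2^2\,d\theta.$$

For $0<t\le2$, put $q=\lfloor2/t\rfloor\ge1/t$. At most $k(1+2q/b)$ ordered pairs of nonzero rows are less than $q$ apart. Hence
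$$\frac1{2\pi}\int F_q\,\|X\|_2^2\,d\theta\le k(1+2q/b).$$
On the arc $\rho\le t$ we have $|\theta|\le\pi/q$, and so $F_q\ge4q/\pi^2$. The integral of $\|X\|_2^2$ over this arc is therefore $O(k(t+1/b))$. Integrating this bound over the level sets of $G$ proves the first claim.

For the second claim, columns of $\mathbf C$ that are at least $b$ apart have disjoint supports. ∎

The next lemma constructs the tower of poles.

**Lemma 6.** *Let $Y\ge1$ and $m\ge1$. Put $y_0=Y$ and $y_i=\max\{1,\ln y_{i-1}\}$. There are a real rational function $T$ of degree at most $m$, a function $g\ge1$ and a nonincreasing function $G$ with the following properties. Whenever $\operatorname{Re}s\ge0$,*
$$|1+T(s)|^2\ge g(|s|),\qquad|T(s)|^2\le G(|s|).$$
*Moreover,*
$$\int_0^\infty G(\rho)\,d\rho=O(y_m^{-2}),\qquad G(0)=O(Y),\tag{6}$$
$$\int_{n^{-2}}^2\frac{d\rho}{\rho\,g(\rho)}\le\frac{y_m}2+O(1+\ln y_m)+\frac{8\ln n}Y.\tag{7}$$

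*Proof.* If $m\ge2$ and $y_{m-1}=1$, we can decrease $m$ without changing $y_m$. So we may assume that $y_{i-1}=e^{y_i}\ge2y_i$ for $1\le i<m$. Then
$$\sum_{i=1}^m1/y_i\le3/y_m,\qquad\sum_{i=1}^{m-1}y_i\le2y_1.$$
Define
$$h_1=\sqrt Y,\qquad h_i=\sqrt{y_{i-1}y_i}\ \ (i\ge2),\qquad\beta_i=\frac1{h_i^2y_i^2},\qquad T(s)=\sum_{i=1}^m\frac{h_i\beta_i}{s+\beta_i}.$$

For $\operatorname{Re}s\ge0$, the number $1$ and all summands of $T(s)$ lie in one closed quadrant. The squared modulus of their sum is therefore at least the sum of their squared moduli. So we can take
$$g(\rho)=1+\sum_i\Big(\frac{h_i\beta_i}{\rho+\beta_i}\Big)^2,\qquad G(\rho)=2\Big(\sum_i\frac{h_i\beta_i}{\rho+\beta_i}\Big)^2 .$$

The $i$-th term in $G$ has $L^2(0,\infty)$ norm $h_i\sqrt{\beta_i}=1/y_i$. Also $\sum_ih_i\le\sqrt Y+2y_1=O(\sqrt Y)$. These two facts give (6).

For (7), we cover $[n^{-2},2]$ by the intervals below, treating a reversed interval as empty. Note that $\beta_i\le1$, and that $g(\rho)\ge h_i^2/4$ for $\rho\le\beta_i$.

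- The interval $[n^{-2},\beta_1]$ contributes at most $8\ln n/Y$.
- For $2\le i\le m$, we have $\ln(1/\beta_{i-1})\le\ln y_{i-2}+3\ln y_{i-1}\le4y_{i-1}$. So $[\beta_{i-1},\beta_i]$ contributes at most $16y_{i-1}/h_i^2=16/y_i$. These contributions sum to $O(1)$.
- On $[\beta_m,2]$ we have $g(\rho)\ge1+\gamma^2/(4\rho^2)$, where $\gamma=h_m\beta_m=1/(h_my_m^2)$. This interval contributes at most
$$\tfrac12\ln(1+16/\gamma^2)\le\ln(h_my_m^2)+2\le\tfrac12y_m+\tfrac52\ln y_m+2.\qquad∎$$

For the banded classes we need polynomials with a prescribed modulus.

**Lemma 7.** *Let $q\ge1$ be an integer, $\eta\ge1/q$ and $0\le\alpha'\le\alpha\le5/2$. There is a real polynomial $R$ of degree less than $q$ such that, on $\overline{\mathbb D}$,*
$$|R(z)|^2\asymp\psi(\rho):=(\rho+1/q)^{-\alpha}(\rho+\eta)^{\alpha'}.$$

*Proof.* The derivative of $\ln\psi$ with respect to $\ln(\rho+1/q)$ lies in $[-5/2,0]$. Hence $W(\theta)=\psi(|1-e^{i\theta}|)$ satisfies
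$$(1+q|\varphi|)^{-5/2}\le\frac{W(\theta+\varphi)}{W(\theta)}\le(1+q|\varphi|)^{5/2}.$$
By Proposition 4, $(1+q|\varphi|)^{5/2}$ has bounded mean under $J_q$. By Jensen's inequality, its reciprocal has mean $\Omega(1)$. So $J_q*W\asymp W$.

Write $J_q*W=|R|^2$ by the Fejér–Riesz theorem. The function $\Psi=(s+1/q)^{-\alpha/2}(s+\eta)^{\alpha'/2}$ is analytic and has no zeros on $\overline{\mathbb D}$, where $|\Psi|^2\asymp\psi(\rho)$. The maximum principle, applied to $R/\Psi$ and to $\Psi/R$, completes the proof. ∎

**Proof of the upper bounds in Theorems 1 and 2.**

*Buffers.* Apply Lemma 6 with $Y=\min\{b,\ln n\}$, so that $y_m\le\ell_m$. Let $c(z)=1+T(1-z)$. The sensitivity obeys the triangle inequality, so Lemma 5 and (6) give
$$\mathrm{sens}(c)\le\sqrt k\,\Big(1+O\big(1/y_m+\sqrt{Y/b}\big)\Big).$$
Lemma 4, (2) and (7) give
$$\|\mathbf B\|_F^2\le\tfrac12y_m+O\big(1+\ln y_m+\ln n/Y\big).$$
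Therefore $V=O(\ell_m+\ln n/b)$. Taking $m=\ln^*n$ gives the last row of Table 1.

If $b\ge\ln^2n$, then $Y=\ln n$, $y_m=\ell_m$ and $\sqrt{Y/b}\le1/\ell_m$. The same two bounds now give $V\le\frac12\ell_m+O(\ell_{m+1})$.

*Banded symbols.* Let $c=R$ from Lemma 7, with $q=\min\{p,b\}$, $\alpha=2$, $\alpha'=3/2$ and $\eta=q^{-2/3}$. Then
$$|c|^2\asymp\frac{\rho^{3/2}+1/q}{(\rho+1/q)^2}.$$
Integrating over the circle gives $\|c\|=O(1)$, so $\mathrm{sens}^2(c)=O(k)$. Moreover, $|c|^2=\Omega(\rho^{-1/2})$ for $\rho\ge1/q$, and $|c|^2=\Omega(q)$ for $\rho\le1/q$. Lemma 4 and (2) give $\|\mathbf B\|_F^2=O(1+\ln n/q)$, as required.

*Banded-inverse symbols.* Take $R$ from Lemma 7, with $q=\min\{p-1,\lceil\sqrt{\ln n}\,\rceil\}$, $\alpha=5/2$, $\alpha'=1$ and $\eta=q^{-1/2}$. Let $\beta=1/(q\sqrt{\ln n})$ and $1/c=(s+\beta)R$. This polynomial has degree less than $p$, and
$$|c|^{-2}\asymp\begin{cases}\rho^{1/2}+(q\rho)^{-1/2},&\rho\ge1/q,\\ q^2(\rho+\beta)^2,&\rho\le1/q.\end{cases}$$
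Lemma 4 and (2) give $\|\mathbf B\|_F^2=O(1+q^2\beta^2\ln n)=O(1)$. Lemma 5 applies with
$$G(\rho)\asymp(\rho+1/q)^{-1/2}+q^{-2}(\rho+\beta)^{-2}.$$
It gives $\mathrm{sens}^2(c)/k=O(1+\sqrt{\ln n}/q+\ln n/b)$, as required. ∎

### B.3 The Optimal Symbol

Let $\mathcal P(z,\zeta)=(1-|z|^2)/|z-\zeta|^2$ be the Poisson kernel, and let $d\zeta$ be normalized arc length on the unit circle. For a bounded function $u$ on the circle, write $\hat u(z)=\int\mathcal P(z,\zeta)u(\zeta)\,d\zeta$.

For $\zeta\ne1$ on the circle, put $\delta=|1-\zeta|$ and $x_\zeta=1-\delta/2$. Let $\Delta_\zeta$ be the disc with center $x_\zeta$ and radius $\delta/4$. Let $S_\zeta$ be the set of $\zeta'$ on the circle with $\delta/2\le|1-\zeta'|\le\delta$. Define a measure on $\mathbb D$ by
$$d\nu_\zeta(z)=\delta^{1/2}\,\mathcal P(z,\zeta)\,|1-z|^{-3/2}\,d\mu(z).$$

**Lemma 8.** *The following hold uniformly in $\zeta$.*

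1. *We have $\nu_\zeta(\mathbb D)=O(1)$. For every $\epsilon>0$ there is an $L$ such that $\nu_\zeta$ has mass at most $\epsilon$ outside the hyperbolic ball of radius $L$ about $x_\zeta$.*
2. *We have $\nu_{\zeta'}(\Delta_\zeta)=\Omega(1)$ for all $\zeta'\in S_\zeta$, and $\int_{S_\zeta}\mathcal P(x_\zeta,\zeta')\,d\zeta'=\Omega(1)$.*

*Proof.* The disc $|z|\le1/2$ has mass $O(\delta^{1/2})$. Either this is below $\epsilon/3$, or $\delta$ is bounded below in terms of $\epsilon$. In the second case, this disc is within bounded hyperbolic distance of $x_\zeta$.

For $|z|>1/2$, the weight $\omega$ is bounded and $\mathcal P\le2/|z-\zeta|$. In the variable $v$ defined by $z=1+(\zeta-1)v$, the density of $\nu_\zeta$ is thus $O(|v-1|^{-1}|v|^{-3/2})$. This function does not depend on $\zeta$ and is integrable over the plane, which bounds the total mass.

Choose $L_0$ so that the region $|v|>L_0$ contributes at most $\epsilon/3$. The set where $|v|\le L_0$ and $0<1-|z|<\eta\delta$ has area $O(L_0\eta)$ in the $v$-plane. For small $\eta$, it too contributes at most $\epsilon/3$. The remaining points satisfy $|1-z|\le L_0\delta$ and $1-|z|\ge\eta\delta$, so their hyperbolic distance from $x_\zeta$ is bounded in terms of $\epsilon$. This proves part 1.

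For $z\in\Delta_\zeta$ and $\zeta'\in S_\zeta$, we have $1-|z|\ge\delta/4$, $|1-z|\le\delta$ and $|z-\zeta'|\le2\delta$. Hence $\mathcal P(z,\zeta')\ge1/(16\delta)$. Part 2 follows because $\mu(\Delta_\zeta)\ge\delta^2/16$ and $S_\zeta$ has length $\Omega(\delta)$. ∎

**Lemma 9.** *There is a bounded real function $u$ on the circle, invariant under conjugation, such that for almost every $\zeta$,*
$$u(\zeta)=(\Phi u)(\zeta):=\ln\int e^{-\hat u}\,d\nu_\zeta.\tag{8}$$

*Proof.* By Lemma 8, $|\ln\nu_\zeta(\mathbb D)|\le K_0$ for an absolute constant $K_0$. So $\Phi$ preserves the space of bounded conjugation-invariant functions. It is $1$-Lipschitz in the supremum norm. For $0<\lambda<1$, Banach's fixed point theorem therefore gives a solution of $u=\lambda\Phi u$. We show that it is bounded independently of $\lambda$.

Let $M=\max\{0,\sup u\}$ and $M'=\max\{0,-\inf u\}$. The equation gives $|M-M'|\le K_0$. If $M\le1$, we are done. Otherwise choose $\zeta$ with $u(\zeta)\ge M-1>0$, so that also $\Phi u(\zeta)\ge M-1$. The harmonic function $h=\hat u+M'$ is nonnegative, and
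$$\int e^{-h}\,d\nu_\zeta\ge e^{M-1-M'}\ge e^{-1-K_0}.$$

Apply part 1 of Lemma 8 with $\epsilon=\frac12e^{-1-K_0}$. It shows that $h=O(1)$ at some point within bounded hyperbolic distance of $x_\zeta$. By Harnack's inequality, $h\le K_1$ on $\Delta_\zeta$ for an absolute constant $K_1$.

Thus $-\hat u\ge-K_1$ on $\Delta_\zeta$. By part 2 of Lemma 8, $\Phi u\ge-K_2$ on $S_\zeta$ for an absolute constant $K_2>0$. Consequently $u\ge-K_2$ on $S_\zeta$. Since $u+M'\ge0$ everywhere,
$$K_1\ge h(x_\zeta)\ge(M'-K_2)\int_{S_\zeta}\mathcal P(x_\zeta,\zeta')\,d\zeta'.$$
The last integral is $\Omega(1)$. So $M'=O(1)$, and hence $M=O(1)$.

Now let $\lambda\to1$ along a sequence for which the solutions $u_\lambda$ converge weak-$*$ in $L^\infty$, with limit $u$. Then $\hat u_\lambda\to\hat u$ pointwise and boundedly. By dominated convergence, $u_\lambda=\lambda\Phi u_\lambda\to\Phi u$ pointwise and boundedly. The two limits agree almost everywhere, which proves (8). ∎

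**Proof of Theorem 3.** Take $u$ from Lemma 9. Let $F$ be analytic in $\mathbb D$ with $\operatorname{Re}F=\hat u$ and $F(0)$ real, and define
$$c^\star(z)=(1-z)^{-1/4}e^{F(z)/2}.$$
This function has real coefficients, and $|c^\star|\asymp|1-z|^{-1/4}$. The corresponding series $a^\star$ satisfies $|a^\star|^2=|1-z|^{-3/2}e^{-\hat u}$. So (8) says that
$$|c^\star(\zeta)|^2=\int\mathcal P(z,\zeta)\,|a^\star(z)|^2\,d\mu(z)\qquad\text{for almost every }\zeta.\tag{9}$$
Integrating over $\zeta$ gives $\|c^\star\|^2=\|a^\star\|_w^2=\kappa(c^\star)<\infty$.

Let $c$ be any symbol with $\kappa(c)<\infty$. Both $c$ and $a$ converge in $\mathbb D$, so $c$ has no zeros there. Since $1/c^\star$ is bounded, $\phi=c/c^\star$ belongs to $H^2$. Therefore
$$\int\mathcal P(z,\zeta)|\phi(\zeta)|^2d\zeta-|\phi(z)|^2=\int\mathcal P(z,\zeta)\,|\phi(\zeta)-\phi(z)|^2d\zeta\ge0,$$
with strict inequality at every $z$ unless $\phi$ is constant. Using (9) and Tonelli's theorem,
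$$\|c\|^2=\int|\phi|^2|c^\star|^2d\zeta\ge\int|\phi|^2|a^\star|^2d\mu,\qquad\|a\|_w^2=\int|\phi|^{-2}|a^\star|^2d\mu .$$
By Cauchy–Schwarz, $\kappa(c)\ge\int|a^\star|^2d\mu=\kappa(c^\star)$. Equality forces $\phi$ to be constant. ∎

**Proof of Theorem 4.**

*Lower bound.* Take symbols with bounded $V$ along a sequence $n\to\infty$, and normalize them as in Section B.1. By (5), $U$ is bounded. Pass to a subsequence along which $V$ tends to its lower limit and every $c_j$ and $a_j$ converges. The limiting series satisfy $(1-z)ac=1$, so $c$ is a symbol. Fatou's lemma gives $\|c\|\le1$ and $\|a\|_w^2\le\liminf V$. Hence $\liminf V\ge\kappa^2$.

*Upper bound and part 1.* Fix $0<\eta<1/2$. Let $R$ be a Taylor polynomial of $c^\star((1-\eta)z)$ with relative error at most $\eta$ on $\overline{\mathbb D}$. Its degree depends only on $\eta$. By Theorem 3,
$$|R|^2\asymp(\rho+\eta)^{-1/2},\qquad\|R\|\le(1+\eta)\|c^\star\|.$$
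Take $T$ from Lemma 6 with $Y=\ln n$ and $m=\ln^*n$, so that $y_m=1$. Define
$$c(z)=R(z)\,\big(1+T(s/\eta)\big).$$
This symbol has $\ln^*n+\deg R$ buffers.

The Toeplitz matrix of $R$ has operator norm at most $\max_{|z|=1}|R|=O(\eta^{-1/4})$. For large $n$ we have $b>\deg R$. Apply Lemma 5 to $R$ and to $T(s/\eta)$, and use (6). This gives
$$\frac{\mathrm{sens}(c)}{\sqrt k}\le(1+\eta)\|c^\star\|+O\Big(\eta^{-1/4}\big(\eta+\ln n/b\big)^{1/2}\Big).$$

Next, split the integral in Lemma 4 at $\rho=\eta$. For $\rho\le\eta$ we have $|c|^2=\Omega(\eta^{-1/2}g(\rho/\eta))$. By (2) and (7), this region contributes $O(\eta^{1/2})$.

For $\rho\ge\eta$, the integrand is at most $\rho^{-2}|R|^{-2}$, which does not depend on $n$. On this region it is $O(\rho^{-3/2})$, a $\mu$-integrable bound, and it tends pointwise to $|a^\star|^2$ as $\eta\to0$. Its integral therefore tends to $\|a^\star\|_w^2$.

Altogether, $\limsup_{\eta\to0}\limsup_{n\to\infty}V\le\|c^\star\|^2\|a^\star\|_w^2=\kappa^2$. Choosing $\eta$ small in terms of $\epsilon$ proves part 1 and the upper bound.

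*Part 2.* By Theorem 1, $V=\Omega(\ell_m)$. This exceeds $\epsilon^{-2}$ as soon as $\ln^*n-m$ is large enough in terms of $\epsilon$. ∎

### B.4 Explicit Constants

**Proof of Proposition 1.** The trapezoid and midpoint rules for the convex function $t^{-2}$ give
$$\frac1{j+1}+\frac1{2(j+1)^2}\le w_j\le\frac1{j+1/2}.$$

*The lower bound on $\kappa$.* The left inequality and $w_0=\pi^2/6$ imply $1/w_j\le j+0.61$ for all $j$. For every $t\ge1$, Cauchy–Schwarz gives
$$1=\Big(\sum_{j<t}c_{t-1-j}\,a_j\Big)^2\le\frac{t(t+0.22)}2\sum_{j<t}c_{t-1-j}^2\,w_ja_j^2 .$$
Divide by the prefactor and sum over $t$, as in the usual proof of Carleman's inequality for analytic functions. For the terms with $t\ge4$, use $t(t+0.22)\le(t+0.11)^2$ and the trapezoid rule. This yields
$$\kappa(c)^2\ge\sum_{t\ge1}\frac2{t(t+0.22)}\ge2.296+\frac2{4.11}+\frac1{4.11^2}>2.84>1.68^2.$$

*The fourth root.* Gauss's hypergeometric sum gives $\|c\|^2=\sqrt\pi/\Gamma(3/4)^2<1.1804$. Here
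$$a_j=\frac{\Gamma(j+3/4)}{\Gamma(3/4)\,j!}.$$
The first three values are $1,\frac34,\frac{21}{32}$, and they contribute less than $2.178$ to $\|a\|_w^2$.

Kershaw (1983) proved that $\Gamma(x+1)/\Gamma(x+\alpha)>(x+\alpha/2)^{1-\alpha}$ for $x\ge1$ and $0<\alpha<1$. Hence $a_j^2\le\Gamma(3/4)^{-2}(j+3/8)^{-1/2}$. By the midpoint rule, the terms with $j\ge3$ contribute at most
$$\frac1{\Gamma(3/4)^2}\int_{5/2}^\infty\frac{dx}{(x+1/2)\sqrt{x+3/8}}=\frac{\sqrt{32}\,\arctan(1/\sqrt{23})}{\Gamma(3/4)^2}<0.775 .$$
So $\kappa(c)^2<1.1804\cdot2.953<1.87^2$.

*The harmonic symbol.* Here $\|c\|^2=\pi^2/6$ and $a(z)=\int_0^1(1-z)^{-x}dx$. Thus
$$a_j=\int_0^1\prod_{i=1}^j\Big(1-\frac{1-x}i\Big)dx,$$
and this sequence is decreasing. Its first six values are $1,\frac12,\frac5{12},\frac38,\frac{251}{720},\frac{95}{288}$. They contribute between $1.961$ and $1.962$ to $\|a\|_w^2$.

For $j\ge2$, put $L=\ln j$. Bernoulli's inequality and $e^{-L}\ge(2-L)/(2+L)$ give
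$$a_j\ge\int_0^1x\,j^{\,x-1}dx=\frac{L-1+e^{-L}}{L^2}\ge\frac1{2+L}.\tag{10}$$
In the other direction, monotonicity and $\sum_{i\le j}c_{j-i}a_i=1$ give $a_j\le1/H_{j+1}$, where $H_t$ is the $t$-th harmonic number. Consequently,
$$0.253<\frac1{2+\ln7}\le\sum_{t\ge7}\frac1{t(2+\ln t)^2}\le\sum_{j\ge6}w_ja_j^2\le\frac{14}{13}\sum_{t\ge7}\frac1{tH_t^2}\le\frac{14}{13H_6}<0.440 .$$
So $2.214<\|a\|_w^2<2.402$, which gives $1.90<\kappa(c)<1.99$.

*The truncated inverse.* For $\mathbf D^p_{\mathrm{Toep}}$, each $a_j$ is replaced by $a_{\min\{j,p-1\}}$. By (10) and the values of $a_0$ and $a_1$, this is at least $1/(2+\ln p)$. Equation (1) then gives $\|\mathbf B\|_F^2\ge\ln n/(2+\ln p)^2$. Since $c_0=1$, the random signs in the proof of Lemma 1 give $\mathrm{sens}^2(c)\ge k$. ∎
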